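# VISCOSITY APPROXIMATION WITHOUT COMMON SOLUTIONS: SHARP CONDITIONS AT ALMOST EVERY WEIGHT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed viscosity iteration for a convex combination of finitely many nonexpansive mappings in a Hilbert space, with viscosity parameters $\alpha_n$ and moving weights $\delta_n\to\delta$. The limit combination must have a fixed point, but no common fixed point is assumed. At a prescribed $\delta$, the usual perturbation condition $|\delta_n-\delta|=o(\alpha_n)$ cannot be weakened to $O(\alpha_n)$. We prove that, for almost every $\delta$, the condition $|\delta_n-\delta|=O(\alpha_n^{3/4})$ gives strong convergence to the viscosity solution. If $1/\alpha_n$ is nondecreasing with bounded increments, then $O(\alpha_n^{1/2})$ suffices for monotone weights, and neither bound can be enlarged by a factor tending to infinity. For such $\alpha_n$, on a bounded set and at almost every $\delta$, weights given by sample means yield convergence in mean square.

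**Keywords.** Viscosity approximation; Nonexpansive mapping; Inconsistent problem; Variational inequality; Almost everywhere convergence.

## 1. Introduction and preliminaries

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, $P_C$ is the nearest point mapping onto $C$, and $F(S)$ is the fixed point set of a mapping $S$. Nonexpansive means 1-Lipschitz. The letter $f$ stands for a $(1-m)$-Lipschitz self-mapping of $C$, where $0<m\le1$.

Given $T_1,T_2:C\to H$ and $\lambda>0$, the generalized variational inequality asks for $u\in C$ with
$$\langle u-T_1u+\lambda T_2u,v-u\rangle\ge0,\quad\forall v\in C.\tag{1.1}$$
Its solutions are the fixed points of $P_C(T_1-\lambda T_2)$. Suppose that each $T_i$ is $\mu_i$-Lipschitz and relaxed $(\eta_i,\rho_i)$-cocoercive, that is, $\eta_i,\rho_i>0$ and
$$\langle T_ix-T_iy,x-y\rangle\ge-\eta_i\|T_ix-T_iy\|^2+\rho_i\|x-y\|^2,\quad\forall x,y\in C.$$
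Qing [1] showed that $P_C(T_1-\lambda T_2)$ is nonexpansive when
$$\sqrt{1-2\rho_1+\mu_1^2+2\eta_1\mu_1^2}+\sqrt{1-2\lambda\rho_2+\lambda^2\mu_2^2+2\lambda\eta_2\mu_2^2}\le1.\tag{1.2}$$
That paper mixes this mapping with a second nonexpansive mapping, using a moving weight, and applies the viscosity method of [2, 3].

We state the method for arbitrary nonexpansive $S_0,\dots,S_k:C\to C$. Let $\Delta$ be the simplex of all $t\in\mathbb R^k$ with $t_1,\dots,t_k\ge0$ and $t_0:=1-\sum_{i\ge1}t_i\ge0$. Put
$$R_t=\sum_{i=0}^kt_iS_i,\qquad A_t=I-R_t,\qquad D_i=S_i-S_0.$$
When $F(R_t)\ne\emptyset$, the *viscosity solution* $p_t$ is the unique point of $F(R_t)$ such that
$$\langle f(p_t)-p_t,v-p_t\rangle\le0,\quad\forall v\in F(R_t).\tag{1.3}$$
For $x_1\in C$ and weights $\delta_n\in\Delta$, the iteration is
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nR_{\delta_n}x_n.\tag{1.4}$$
We always impose the conditions of [1]:

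**(C1)** $\alpha_n,\beta_n,\gamma_n\in(0,1)$, $\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $0<\liminf\beta_n\le\limsup\beta_n<1$.

Some results also use the following condition, which holds for $\alpha_n=(n+1)^{-a}$ with $0<a\le1$:

**(C2)** $0\le1/\alpha_{n+1}-1/\alpha_n\le b$ for some $b\ge1$ and all $n$.

The theorem of [1] gives $x_n\to p_\delta$ whenever $\delta_n\to\delta\in(0,1)$, provided the two mappings have a common fixed point. By Bruck's lemma [4], this assumption makes $F(R_t)$ independent of $t$ in the interior of $\Delta$. For recent work on moving weights in this consistent setting, see [5].

A common solution often does not exist. A fixed point of $R_\delta$ is then a weighted compromise; for projections it is a least-squares solution [6]. The set $F(R_t)$ now moves with $t$, possibly discontinuously. The standard approach treats $R_{\delta_n}-R_\delta$ as an error. This leads to the condition $|\delta_n-\delta|=o(\alpha_n)$, or to summability of $|\delta_n-\delta|$; see [7–9]. To our knowledge, these perturbation results are the closest earlier work.

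We show that much larger errors are harmless outside a Lebesgue null set of limit weights, which depends on the mappings. Assuming only $F(R_\delta)\neq\emptyset$, the bound $O(\alpha_n^{3/4})$ suffices for arbitrary weights. Under (C2), the bound $O(\alpha_n^{1/2})$ suffices for monotone weights. Under (C2), both bounds are sharp already for two mappings. The two exponents differ because oscillating weights can resonate with slow rotations. The hypothesis $F(R_\delta)\ne\emptyset$ is necessary, since a limit of (1.4) is fixed by $R_\delta$, and it is automatic when $C$ is bounded.

For gradient steps, the optimal value of the weighted objective is a concave function of $t$. General nonexpansive mappings have no such value function, and our main step is to construct a monotone substitute for its derivative. Obtaining estimates at almost every parameter by differentiating a monotone function is an idea known from Struwe's work [10]; compare also Mignot's differentiability theorem [11]. The form of our results is modeled on Fatou's boundary theorem and Littlewood's counterexample [12].

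**Lemma 1.1.** [13] *Let $S:C\to C$ be nonexpansive. Then $F(S)$ is closed and convex, and it is nonempty if $C$ is bounded. If $v_n\in C$, $v_n\rightharpoonup v$ and $v_n-Sv_n\to0$, then $v\in F(S)$.*

**Lemma 1.2.** [2, 3] *If $F(R_t)\ne\emptyset$, then the fixed point of $\varepsilon f+(1-\varepsilon)R_t$ converges strongly to $p_t$ as $\varepsilon\downarrow0$.*

**Lemma 1.3.** [14, Chapter 3] *A monotone function on an interval has a finite derivative almost everywhere. Let $Q\subset\mathbb R^k$ be open, let $\nu$ be a Radon measure on $Q$, and let $g:Q\to H$ be bounded and Borel with separable range. For almost every $\delta\in Q$ there is a finite $c$ such that, as $r\to0$,*
$$\int_{B(\delta,r)}\|g(s)-g(\delta)\|\,ds=o(r^k),\qquad|\nu-c\,ds|(B(\delta,r))=o(r^k).$$

The vector-valued assertion follows from the scalar one, applied to $\|g-v\|$ for $v$ in a countable dense subset of the range.

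**Lemma 1.4.** *For $t\in\Delta$, $1\le i\le k$ and $x,y\in C$,*
$$2\langle A_tx-A_ty,x-y\rangle\ge\|A_tx-A_ty\|^2+t_0t_i\|D_ix-D_iy\|^2.$$

**Proof.** With $v_j=S_jx-S_jy$, we have
$$\|R_tx-R_ty\|^2=\sum_jt_j\|v_j\|^2-\sum_{j<l}t_jt_l\|v_j-v_l\|^2\le\|x-y\|^2-t_0t_i\|D_ix-D_iy\|^2.$$
Substitute $R_t=I-A_t$ and expand. ∎

## 2. Main results

By (C1), we may fix $\gamma>0$ with $\gamma\le\gamma_n\le1-\gamma$ for all $n$. Under (C2), we write $N'=N+\lfloor1/(b\alpha_N)\rfloor$ and call $[N,N']$ a *window*. For large $N$,
$$\frac{\alpha_N}2\le\alpha_n\le\alpha_N\quad(N\le n\le N'),\qquad\frac1{4b}\le\sum_{N\le n<N'}\alpha_n\le1.\tag{2.1}$$

**Theorem 2.1.** *Let $S_0,\dots,S_k:C\to C$ be nonexpansive and let $f:C\to C$ be a contraction. There is a Lebesgue null set $\mathcal N\subset\Delta$, depending only on these mappings, with the following property. Suppose that $\delta\in\Delta\setminus\mathcal N$, $F(R_\delta)\ne\emptyset$, $\delta_n\to\delta$ and (C1) holds. Then the sequence (1.4) converges strongly to $p_\delta$ in each of these cases:*

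*(a) $|\delta_n-\delta|=O(\alpha_n^{3/4})$;*

*(b) (C2) holds and $\sum_{j\ge n}|\delta_{j+1}-\delta_j|=O(\alpha_n^{1/2})$.*

*If every coordinate of $\delta_n$ is monotone, the last bound is equivalent to $|\delta_n-\delta|=O(\alpha_n^{1/2})$.*

**Proof.** The last assertion follows by telescoping. We prove convergence in six steps.

**Step 1.** Reduce to a bounded set $C$.

If two sequences satisfy (1.4) for all large $n$, then eventually
$$\|x_{n+1}-x'_{n+1}\|\le(1-m\alpha_n)\|x_n-x_n'\|,\quad\text{and hence}\quad x_n-x_n'\to0.\tag{2.2}$$
It therefore suffices to find one such sequence converging to $p_\delta$.

Fix $o\in C$. For $j\in\mathbb N$, consider the truncated mappings $P_{C_j}S_i$ and $P_{C_j}f$ on $C_j=C\cap\overline B(o,j)$. Assuming the theorem for bounded sets, let $\mathcal N$ be the union of their null sets.

Given $\delta$ as in the statement, choose $j$ so that $p_\delta$, $f(p_\delta)$ and all $S_ip_\delta$ lie in the open ball $B(o,j)$. The original and truncated mappings agree near $p_\delta$. Their fixed point sets at weight $\delta$ are convex and agree near $p_\delta$, so (1.3) shows that $p_\delta$ is also the truncated viscosity solution. The truncated iteration converges to $p_\delta$, and consequently satisfies the original recursion for large $n$.

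From now on, $\operatorname{diam}C\le M$. Then
$$\|A_tx\|\le M,\qquad\|A_tx-A_sx\|\le\sqrt k\,M|t-s|.$$
The fixed point in Lemma 1.2 depends continuously on $t$. Thus $t\mapsto p_t$ is a pointwise limit of continuous mappings, so it is Borel and has separable range.

Write $p=p_\delta$. The letter $K$ denotes constants that may depend on the mappings, on $\delta$ and on the given sequences, but not on $n,x,t$ or on the auxiliary parameters below.

**Step 2.** Establish a one-step estimate.

For $t\in\Delta$ and $q\in C$, define the gap function
$$\Gamma(t,q)=\sup_{x\in C}\Big\{\big(1-\tfrac\gamma2\big)\|A_tx\|^2-2\langle A_tx,x-q\rangle\Big\}.$$
Taking $x=q$ shows that $\Gamma\ge0$. Since $A_t$ is affine in $t$, the function $\Gamma(\cdot,q)$ is convex.

We claim that for each $\varepsilon>0$ there is $\xi>0$ such that
$$\|x_{n+1}-q\|^2\le(1-m\alpha_n)\|x_n-q\|^2+\varepsilon\alpha_n+\Gamma(\delta_n,q)\tag{2.3}$$
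whenever $\alpha_n$, $|\delta_n-\delta|$ and $\|q-p\|$ are at most $\xi$.

Put $a=A_{\delta_n}x_n$ and $v=f(x_n)-x_n$, so that $x_{n+1}=x_n-\gamma_na+\alpha_nv$. The definition of $\Gamma$ gives
$$\|x_n-\gamma_na-q\|^2\le\|x_n-q\|^2-\tfrac{\gamma^2}2\|a\|^2+\Gamma(\delta_n,q).\tag{2.4}$$
Since $f$ is a contraction,
$$\langle v,x_n-q\rangle\le-m\|x_n-q\|^2+\langle f(p)-p,x_n-p\rangle+3M\xi.$$
Therefore
$$\|x_{n+1}-q\|^2\le(1-m\alpha_n)\|x_n-q\|^2+\Gamma(\delta_n,q)-\tfrac{\gamma^2}2\|a\|^2+\alpha_nW,$$
where $W=2\langle f(p)-p,x_n-p\rangle+2M\|a\|+(6M+M^2)\xi$.

Weak compactness, Lemma 1.1 and (1.3) imply
$$\lim_{r\downarrow0}\ \sup\{\langle f(p)-p,x-p\rangle:x\in C,\ \|A_\delta x\|\le r\}=0.$$
As $\|A_\delta x_n\|\le\|a\|+\sqrt kM\xi$, there is $r\in(0,1)$ such that $W\le\varepsilon$ whenever $\|a\|\le r$ and $\xi\le r$. If $\|a\|>r$, then $\alpha_nW\le K\xi\le\gamma^2\|a\|^2/2$ once $\xi$ is small enough. This proves (2.3).

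**Step 3.** Construct monotone functions of the weight.

Let $Q$ be an open cube with sides parallel to the axes and with closure in the interior of $\Delta$. Choose $c_Q>0$ with $t_0t_i\ge c_Q$ on $Q$ for all $i\geq1$. Define $\Phi=(\Phi_1,\dots,\Phi_k)$ by
$$\Phi_i(s,x)=\langle D_ip_s,p_s-x\rangle.$$
We claim that there are bounded Borel functions $G_i:Q\to\mathbb R$ such that
$$G_i\ \text{ and }\ G_i-\Phi_i(\cdot,x)\ \text{ are nondecreasing in the }i\text{th variable, for every }x\in C.\tag{2.5}$$
It is essential that $G_i$ does not depend on $x$.

Let $s$ and $t=s+he_i$ belong to $Q$, where $h>0$ and $e_i$ is the $i$th unit vector. Write $d_s=D_ip_s$, $d_t=D_ip_t$ and $c=\langle d_s,p_t-p_s\rangle$. We have $A_tp_t=0$ and $A_tp_s=-hd_s$, so Lemma 1.4 gives
$$c_Q\|d_t-d_s\|^2\le2hc.$$
Hence $c\ge0$ and $M\|d_t-d_s\|\le c/2+Lh$, where $L=M^2/c_Q$. The identity
$$\Phi_i(t,x)-\Phi_i(s,x)=c+\langle d_t-d_s,p_t-x\rangle$$
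now yields
$$\tfrac12c-Lh\le\Phi_i(t,x)-\Phi_i(s,x)\le\tfrac32c+Lh,\quad\forall x\in C.$$
Set $G_i(t)=3\Phi_i(t,o)+4Lt_i$. The lower bound at $x=o$ gives $G_i(t)-G_i(s)\ge\frac32c+Lh$. Together with the upper bound, this proves (2.5).

**Step 4.** Choose the null set and record a basic inequality.

By (2.5), the distribution $\nu=\sum_i\partial_iG_i$ is nonnegative, so it is a Radon measure on $Q$. Almost every $\delta\in Q$ satisfies the conclusions of Lemma 1.3 for $\nu$ and $s\mapsto p_s$. Almost every $\delta\in Q$ also satisfies, for each $i$ and as $h,r\to0$,
$$|G_i(\delta+he_i)-G_i(\delta)|=O(|h|),\qquad\int_{-r}^r\|p_{\delta+he_i}-p_\delta\|\,dh=o(r).\tag{2.6}$$
Indeed, by monotonicity these conditions can be tested along $h=\pm1/j$ and $r=1/j$, so they define a Borel set. That set has full measure on every line in direction $e_i$ by Lemma 1.3, and Fubini's theorem applies.

Cover the interior of $\Delta$ by countably many such cubes. Let $\mathcal N$ consist of $\partial\Delta$ and all their exceptional points. Fix $\delta\notin\mathcal N$ and a cube $Q$ of the cover containing it.

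For $s,t\in\Delta$ we have $A_tp_s=\sum_{i\geq1}(s_i-t_i)D_ip_s$. Apply Lemma 1.4 with $y=p_s$, and use $\|u-v\|^2\ge(1-\frac\gamma4)\|u\|^2-\frac4\gamma\|v\|^2$. We obtain
$$2\langle A_tx,x-p_s\rangle\ge\big(1-\tfrac\gamma4\big)\|A_tx\|^2-2(s-t)\cdot\Phi(s,x)-K|s-t|^2.\tag{2.7}$$
In each of the next two steps, we average (2.7) over points $s$ whose mean is $t$.

**Step 5.** Prove (a).

Let $t=\delta+\sigma e_i$ and $s=\delta+he_i$, where $h$ is small and $\vartheta=\sigma/h\in(0,1]$. Average (2.7) at $\delta$ and $s$ with weights $1-\vartheta$ and $\vartheta$. By (2.5) and (2.6), for either sign of $h$, the terms containing $\Phi$ add up to
$$-2(1-\vartheta)\sigma\,[\Phi_i(s,x)-\Phi_i(\delta,x)]\ge-2(1-\vartheta)\sigma\,[G_i(s)-G_i(\delta)]\ge-K\sigma h.$$
Also, $(1-\vartheta)\sigma^2+\vartheta(h-\sigma)^2\le\sigma h$. Consequently,
$$2\langle A_tx,x-p\rangle\ge\big(1-\tfrac\gamma4\big)\|A_tx\|^2-2\vartheta\|A_tx\|\,\|p_s-p\|-K\sigma h.$$
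Young's inequality gives
$$\Gamma(\delta+\sigma e_i,p)\le K\Big(\frac{\sigma^2}{h^2}\|p_s-p\|^2+\sigma h\Big).\tag{2.8}$$

Fix $\varepsilon>0$ and put $r=\varepsilon|\sigma|^{1/3}$. By (2.6), we can choose $h$ with the sign of $\sigma$ and with $r/2\le|h|\le r$, in such a way that $\|p_s-p\|\to0$ as $\sigma\to0$. The right side of (2.8) is then at most $K(\varepsilon+o(1))|\sigma|^{4/3}$. Since $\varepsilon$ is arbitrary, $\Gamma(\delta+\sigma e_i,p)=o(|\sigma|^{4/3})$.

A general point $\delta+\sum_i\sigma_ie_i$ is the average of the $k$ points $\delta+k\sigma_ie_i$. Convexity therefore gives
$$\Gamma(t,p)=o(|t-\delta|^{4/3})\quad\text{as }t\to\delta.\tag{2.9}$$
Moreover, $\Gamma(\delta,p)=0$ by Lemma 1.4. Under (a), it follows that $\Gamma(\delta_n,p)=o(\alpha_n)$. Inequality (2.3) with $q=p$, together with $\sum\alpha_n=\infty$, now gives $\limsup\|x_n-p\|^2\le\varepsilon/m$ for every $\varepsilon>0$.

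**Step 6.** Prove (b).

Take a smooth probability density $\varphi(u)=\chi(|u|^2)$ on $\mathbb R^k$, with $\chi$ smooth and with support in the open unit ball. Put $\psi(u)=\frac12\int_{|u|^2}^\infty\chi$, so that $\nabla\psi(u)=-u\varphi(u)$. For $t$ near $\delta$ and small $\ell>0$, define
$$q_\ell(t)=\int p_{t+\ell u}\,\varphi(u)\,du\in C.$$
Write $G=(G_1,\dots,G_k)$. The density $\varphi$ is even in each variable. Hence (2.5) and the definition of $\nu$ give
$$\int\ell u\cdot\Phi(t+\ell u,x)\varphi(u)\,du\le\int\ell u\cdot G(t+\ell u)\varphi(u)\,du=\ell^{2-k}\int\psi\Big(\frac{s-t}\ell\Big)d\nu(s).$$
Averaging (2.7) over $s=t+\ell u$ thus yields
$$\Gamma(t,q_\ell(t))\le K\ell^2\big(1+\ell^{-k}\nu(B(t,\ell))\big).$$

Fix $\Lambda>0$. If $|t-\delta|\le\Lambda\ell$, then $B(t,\ell)\subset B(\delta,(\Lambda+1)\ell)$. Apply Lemma 1.3 at $\delta$, placing derivatives on the kernel in $q_\ell-p$. Uniformly for such $t$, as $\ell\to0$, we get
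$$\Gamma(t,q_\ell(t))\le(K+o(1))\ell^2,\qquad\|q_\ell(t)-p\|+\ell\|\nabla q_\ell(t)\|+\ell^2\|\nabla^2q_\ell(t)\|=o(1).\tag{2.10}$$
Here $K$ is independent of $\Lambda$.

Fix $\varepsilon>0$. On the window $[N,N']$, put
$$\ell=\sqrt{\varepsilon\alpha_N},\qquad q_n=q_\ell(\delta_n),\qquad V_n=\|x_n-q_n\|^2.$$
By (b), both $\sup_{n\ge N}|\delta_n-\delta|$ and $\sum_{n\ge N}|\delta_{n+1}-\delta_n|$ are at most $\Lambda\ell$, with $\Lambda$ independent of $N$. For large $N$, (2.1), (2.3) and (2.10) imply
$$V_{n+1}\le(1-m\alpha_n)V_n+K\varepsilon\alpha_n+J_n,\quad N\le n<N',\tag{2.11}$$
where $J_n=\|x_{n+1}-q_{n+1}\|^2-\|x_{n+1}-q_n\|^2$. By (2.10),
$$\sum_{N\le n<N'}|J_n|\le2M\cdot o(\ell^{-1})\cdot\Lambda\ell=o(1).$$
Also, $V_n$ differs from $E_n=\|x_n-p\|^2$ by $o(1)$, uniformly on the window. Hence
$$E_{N'}\le e^{-m/(4b)}E_N+K\varepsilon+o(1),\qquad\max_{N\le n\le N'}E_n\le E_N+K\varepsilon+o(1).\tag{2.12}$$
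Iterating over consecutive windows gives $\limsup E_n\le K\varepsilon$. Let $\varepsilon\downarrow0$. ∎

**Remark 2.2.** Steps 1 and 2 and inequality (2.7) apply at every $\delta$ with $F(R_\delta)\ne\emptyset$. They give $\Gamma(t,p_\delta)=O(|t-\delta|)$, and so recover convergence under the known condition $|\delta_n-\delta|=o(\alpha_n)$. If the mappings have a common fixed point and $\delta$ is interior, Bruck's lemma gives $A_tp_\delta=0$ for all $t$. Then $\Gamma(t,p_\delta)=0$, and (2.3) recovers the theorem of [1].

The next result allows the weight to be estimated while the iteration runs. For $\alpha_n=1/(n+1)$, the sampling error $n^{-1/2}$ has exactly the size $\alpha_n^{1/2}$.

**Theorem 2.3.** *Let $C$ be bounded, let (C1) and (C2) hold, and let $\delta\in\Delta$ lie outside the null set of Step 4. Let $Y_1,Y_2,\dots$ be independent, identically distributed, $\Delta$-valued random vectors with mean $\delta$. If $\delta_n=(Y_1+\dots+Y_n)/n$ in (1.4), then $\mathbb E\|x_n-p_\delta\|^2\to0$.*

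**Proof.** Use the notation of Step 6 with $\Lambda=1/\varepsilon$. Condition (C2) gives $1/N\le K\alpha_N$ and $N'\le KN$. Let $\Omega_n$ be the event that $|\delta_j-\delta|\le\Lambda\ell$ for all $N\le j\le n$. Kolmogorov's maximal inequality gives
$$\mathbb P(\Omega_{N'}^c)\le\frac{KN'}{(N\Lambda\ell)^2}\le K\varepsilon.$$

We have $\delta_{n+1}-\delta_n=(Y_{n+1}-\delta_n)/(n+1)$. Its norm is at most $2/N$, which is at most $\ell$ for large $N$. On $\Omega_n$, its conditional mean given $Y_1,\dots,Y_n$ has norm at most $\Lambda\ell/N$.

The point $x_{n+1}$ is determined by $Y_1,\dots,Y_n$. Apply Taylor's formula to $t\mapsto\|x_{n+1}-q_\ell(t)\|^2$, and use (2.10) with $\Lambda+1$. Uniformly on $\Omega_n$,
$$\mathbb E(J_n\mid Y_1,\dots,Y_n)\le o(\ell^{-1})\frac{\Lambda\ell}N+\frac{o(\ell^{-2})}{N^2}=o(\alpha_N).$$

Inequality (2.11) holds on $\Omega_n$, and $\Omega_{n+1}\subset\Omega_n$. For large $N$, the numbers $v_n=\mathbb E(V_n;\Omega_n)$ therefore satisfy
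$$v_{n+1}\le(1-m\alpha_n)v_n+K\varepsilon\alpha_n.$$
They differ from $E_n=\mathbb E\|x_n-p\|^2$ by at most $K\varepsilon+o(1)$. Thus (2.12) holds for these $E_n$, and the conclusion follows as before. ∎

We next show that the null set and both exponents are needed.

**Theorem 2.4.** *Let $k=1$, let (C1) and (C2) hold, and let $r_n>0$. In each statement below, the data can be chosen with $C=H$, $S_0$ a translation, $S_1$ nonexpansive and $f$ constant. All weights lie in $(0,1)$, and the starting point is arbitrary.*

*(i) For each $\delta\in(0,1)$, there are data with $F(R_\delta)\ne\emptyset$ and monotone weights with $|\delta_n-\delta|\le\alpha_n$ such that $x_n\not\to p_\delta$.*

*(ii) Suppose that $r_n/\alpha_n^{3/4}\to\infty$. There is one choice of data such that, for every $\delta\in(0,1)$, the mapping $R_\delta$ has exactly one fixed point, and $\{x_n\}$ fails to converge strongly for some weights $\delta_n\to\delta$ with $|\delta_n-\delta|\le r_n$.*

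*(iii) Suppose that $r_n/\alpha_n^{1/2}\to\infty$. There is one choice of data, with $F(R_t)\neq\emptyset$ for all $t\in(0,1)$, such that for almost every $\delta\in(0,1)$ the sequence $\{x_n\}$ fails to converge weakly for some monotone weights $\delta_n\to\delta$ with $|\delta_n-\delta|\le r_n$.*

**Proof.** By (2.2), we may start from $x_1=0$.

**Step 1.** Prove (i).

On $\mathbb R$, take $S_0x=x-\delta$, $S_1x=x+1-\delta$ and $f=0$. Then $p_\delta=0$. For $\delta_n=\delta+(1-\delta)\alpha_n$, we have
$$x_{n+1}=(1-\alpha_n)x_n+(1-\delta)\gamma_n\alpha_n,$$
so $\liminf x_n\ge(1-\delta)\gamma>0$.

**Step 2.** Build a family of nonexpansive mappings.

Let $H=\mathbb R\times\ell^2$, where the complex sequence space $\ell^2$ is regarded as a real Hilbert space. Let $Y$ be the closed unit ball of $\ell^2$. Take $\frac12$-Lipschitz functions $g_j:\mathbb R\to[0,1]$, real numbers $\omega_j$, and numbers $\varepsilon_j\ge0$ with $\sum\varepsilon_j^2<1/16$. Define $\Psi:\mathbb R\times Y\to\ell^2$ by
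$$\Psi_j(h,y)=e^{\mathrm i\omega_j}y_j\cos g_j(h)-\varepsilon_j\int_0^h\sin g_j(v)\,dv.$$
Along a segment with velocity $(\dot h,\dot y)$, we have almost everywhere
$$|\dot\Psi_j|^2\le\Big(|\dot y_j|\cos g_j+\big(\tfrac12|y_j|+\varepsilon_j\big)|\dot h|\sin g_j\Big)^2\le|\dot y_j|^2+\big(\tfrac12|y_j|+\varepsilon_j\big)^2\dot h^2.$$
The sum over $j$ is at most $\|\dot y\|^2+\dot h^2$, so $\Psi$ is nonexpansive. For $\kappa,u\in\ell^2$, put
$$S_0(h,y)=(h+1,y+\kappa),\qquad S_1(h,y)=(0,\Psi(h,P_Yy)),\qquad f\equiv(0,u).$$
Let $\tau(t)=(1-t)/t$. The fixed points of $R_t$ are the solutions of
$$h=\tau(t),\qquad y=\Psi(h,P_Yy)+h\kappa.\tag{2.13}$$

Write $x_n=(h_n,y^n)$. The iteration reads
$$\begin{aligned}h_{n+1}&=(1-\alpha_n-\gamma_n\delta_n)h_n+\gamma_n(1-\delta_n),\\y^{n+1}&=\alpha_nu+(1-\alpha_n-\gamma_n\delta_n)y^n+\gamma_n\delta_n\Psi(h_n,P_Yy^n)+\gamma_n(1-\delta_n)\kappa.\end{aligned}\tag{2.14}$$
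Below, $c,K>0$ may depend on $\delta$, $\gamma$ and $b$. If $t,\delta_n\in[\delta/2,1)$, the first equation gives
$$|h_{n+1}-\tau(t)|\le(1-c)|h_n-\tau(t)|+K(\alpha_n+|\delta_n-t|).\tag{2.15}$$

**Step 3.** Prove (ii).

By (2.1), we can choose disjoint windows $[N_l,N_l']$, $l\ge1$, tending to infinity, such that $a_l=\alpha_{N_l}$ and $\sigma_l=l2^la_l^{3/4}$ satisfy
$$\sigma_l\le a_l^{1/2},\qquad\sigma_l\le r_n\quad(N_l\le n\le N_l').$$
Put $w_l=a_l^{1/4}$ and $u=0$. Index the coordinates by $j=(l,\iota)$ with $\iota\in\{0,1\}$, and set
$$\omega_j=w_l^2,\qquad\varepsilon_j=2^{-l-2},\qquad g_j(h)=\tfrac12\max\big\{0,\ \tfrac18w_l-\operatorname{dist}\big(h,w_l(\mathbb Z+\tfrac\iota2)\big)\big\}.$$
Let $\kappa_j$ be the mean of $\varepsilon_j\sin g_j$ over a period. Then $\varepsilon_jw_l/256\le\kappa_j\le\varepsilon_jw_l$. The function
$$v_j(h)=\kappa_jh-\varepsilon_j\int_0^h\sin g_j(v)\,dv$$
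is $w_l$-periodic, and $|v_j|\le\kappa_jw_l\le\varepsilon_j\omega_j$. None of these data depends on $\delta$.

Fix $\delta\in(0,1)$ and write $\tau=\tau(\delta)$. Define
$$y_j^*=\frac{v_j(\tau)}{1-e^{\mathrm i\omega_j}\cos g_j(\tau)}.$$
The denominator has modulus at least $\sin\omega_j\ge\omega_j/2$. Hence $|y_j^*|\le2\varepsilon_j$ and $\|y^*\|<1/2$. By (2.13), $p=(\tau,y^*)$ is the only fixed point of $R_\delta$ in $\mathbb R\times Y$. Since $F(R_\delta)$ is convex, it is the only fixed point in $H$.

Suppose that finitely many weights have been chosen, and continue provisionally with $\delta_n=\delta$. Remark 2.2 gives $x_n\to p$. Inequality (2.15) and $\alpha_{n+1}/\alpha_n\to1$ give $|h_n-\tau|=O(\alpha_n)$. Thus, for all large $l$ and $N=N_l$,
$$\|x_N-p\|\le\tfrac14,\qquad|h_N-\tau|\le a_l^{1/2}.$$
For $N\le n<N'$, replace the provisional weights by $\delta_n=\delta\pm\sigma_l$. We claim that, for large $l$, some choice of signs gives $\|x_n-p\|>1/2$ at a time in this window.

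By (2.15), $|h_n-\tau|\le Ka_l^{1/2}\le w_l/8$ throughout the window. One of the two lattices $w_l(\mathbb Z+\iota/2)$ has distance at least $w_l/4$ from $\tau$. For the corresponding index $j$, the function $g_j$ vanishes on $[\tau-w_l/8,\tau+w_l/8]$.

Assume that $\|x_n-p\|\le1/2$ throughout the window. Then $y^n\in Y$. By (2.13) and (2.14), the numbers $z_n=y_j^n-y_j^*$ satisfy
$$z_{n+1}=\zeta_nz_n-\frac{\gamma_n\kappa_j}\delta(\delta_n-\delta)+\xi_n,\qquad\zeta_n=1-\gamma_n\delta(1-e^{\mathrm i\omega_j}),$$
where
$$\xi_n=-\alpha_ny_j^n-\gamma_n(\delta_n-\delta)(1-e^{\mathrm i\omega_j})z_n,\qquad|\xi_n|\le2a_l.$$

We have $1-a_l\le|\zeta_n|\le1$ and $N'-N\le1/a_l$. Hence the products $\Pi_n=\prod_{n<i<N'}\zeta_i$ have modulus between $1/4$ and $1$ for large $l$. They do not depend on the signs. Matching the signs either to all the real parts or to all the imaginary parts of the $\Pi_n$, we can arrange that
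$$\Big|\sum_{N\le n<N'}\gamma_n\Pi_n(\delta_n-\delta)\Big|\ge\frac{\sigma_l}2\sum_{N\le n<N'}\gamma_n|\Pi_n|\ge\frac{c\sigma_l}{a_l}.$$
Since $\kappa_j\sigma_l/a_l\ge l/1024$, solving the recursion gives $|z_{N'}|\ge cl-3$. This contradicts $|z_{N'}|\le1/2$ for large $l$, and proves the claim.

Fix the weights up to the end of this window and repeat with larger $l$. The resulting weights tend to $\delta$ and satisfy $|\delta_n-\delta|\le r_n$. The distance $\|x_n-p\|$ is infinitely often at most $1/4$ and infinitely often greater than $1/2$.

**Step 4.** Prove (iii).

Choose new disjoint windows, tending to infinity, such that $a_l=\alpha_{N_l}$, $w_l=l\sqrt{a_l}$ and $\sigma_l=2^lw_l$ satisfy
$$\sigma_l\le1/l,\qquad2\sigma_l\le r_n\quad\text{for all }n\le N_l'.$$
This is possible because $r_n/\sqrt{\alpha_n}\to\infty$ and $\alpha_n\ge a_l/2$ for $n\le N_l'$. The finitely many initial indices are handled by increasing $N_l$.

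Let $U_l$ be the open $w_l$-neighborhood of $\sigma_l\mathbb Z$, and let $Z_j=\mathbb R\setminus\bigcup_{l\ge j}U_l$ for $j\ge1$. In Step 2, take
$$\omega_j=\varepsilon_j=\kappa_j=0,\qquad u_j=2^{-j},\qquad g_j(h)=\tfrac12\min\{1,\operatorname{dist}(h,Z_j)\}.$$
Then $(\tau(t),0)\in F(R_t)$ for all $t\in(0,1)$.

On any bounded interval, $U_l$ has measure $O(2^{-l})$. By the Borel–Cantelli lemma and Lebesgue's density theorem, for almost every $\delta$ the point $\tau=\tau(\delta)$ is a density point of some $Z_j$. Fix such $\delta$ and $j$. For $l\ge j$, choose
$$\tau_l^+\in\sigma_l\mathbb Z\cap[\tau+\sigma_l,\tau+2\sigma_l),\qquad\tau_l^-\in Z_j\cap(\tau,\tau+\sigma_l).$$
Keep a sparse sequence of large indices $l$, so that each $\tau_l^-$ exceeds the next retained $\tau^+$.

Put $\tau_n=\tau_l^+$ from the end of the preceding retained window, or from $n=1$, until the midpoint of $[N_l,N_l']$. Put $\tau_n=\tau_l^-$ on the second half of that window. The weights $\delta_n=1/(1+\tau_n)$ are nondecreasing, tend to $\delta$, are at least $\delta/2$, and satisfy $|\delta_n-\delta|\le r_n$.

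By (2.14), every coordinate of $y^n$ stays between $0$ and the corresponding coordinate of $u$. Thus $y^n\in Y$, and $z_n=y_j^n/u_j\in[0,1]$ satisfies
$$z_{n+1}=\alpha_n+\big[1-\alpha_n-\gamma_n\delta_n(1-\cos g_j(h_n))\big]z_n.$$
By (2.15), $\{h_n\}$ is bounded, and $|h_n-\tau_n|\le Ka_l$ after $O(\log(1/a_l))$ steps in either half of a retained window. For large $l$, at least $c/a_l$ steps of that half remain.

In the first half, $\operatorname{dist}(\tau_n,Z_j)\ge w_l$. During the remaining steps, we therefore have $g_j(h_n)\ge w_l/4$ and
$$z_{n+1}\le a_l+(1-cl^2a_l)z_n.$$
The value of $z_n$ at the midpoint is at most $e^{-cl^2}+K/l^2$, which tends to zero.

In the second half, $\tau_n\in Z_j$. During the remaining steps, we have $g_j(h_n)\le Ka_l$ and
$$z_{n+1}\ge a_l/2+(1-2a_l)z_n.$$
Hence $z_{N_l'}\ge\frac14\big(1-(1-2a_l)^{c/a_l}\big)$, which is bounded away from zero. The $j$th coordinate of $y^n$ therefore has no limit. ∎

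The same estimates weaken the usual summability condition for the Mann iteration with perturbed mappings [9].

**Corollary 2.5.** *Let $C$ be bounded and let $S_0,\dots,S_k:C\to C$ be nonexpansive. For almost every $\delta\in\Delta$, the following holds. If $0<\gamma\le\gamma_n\le1-\gamma$ and $\sum|\delta_n-\delta|^{4/3}<\infty$, then*
$$x_{n+1}=(1-\gamma_n)x_n+\gamma_nR_{\delta_n}x_n$$
*converges weakly to a point of $F(R_\delta)$.*

**Proof.** Fix a constant $f$, and take $\delta$ outside the null set of Step 4 of Theorem 2.1. Let $u\in F(R_\delta)$. Lemma 1.4 gives $D_iu=D_ip$. Taking $x=u$ in the definition of $\Gamma$ gives
$$\Gamma(\delta+\sigma e_i,p)\ge2\sigma\langle D_ip,u-p\rangle.$$
By (2.9), $\langle D_ip,u-p\rangle=0$.

It follows that (2.7) at $s=\delta$ remains true with $u$ in place of $p_\delta$. Hence (2.8) holds with $u$ in place of $p$. Taking $|h|=|\sigma|^{1/3}$ and using convexity, we get $\Gamma(t,u)=O(|t-\delta|^{4/3})$.

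Now (2.4) shows that $\|x_n-u\|$ converges for every $u\in F(R_\delta)$, and that $A_\delta x_n\to0$. All weak cluster points lie in $F(R_\delta)$ by Lemma 1.1. If $u$ and $v$ are two of them, then $\langle x_n,u-v\rangle$ converges, which forces $u=v$. This last argument is Opial's; see [13]. ∎

We close by returning to problem (1.1).

**Corollary 2.6.** *Let $T_i:C\to H$, $i=1,2$, be $\mu_i$-Lipschitz and relaxed $(\eta_i,\rho_i)$-cocoercive, and let $\lambda>0$ satisfy (1.2). Let $S:C\to C$ be nonexpansive, let $f:C\to C$ be a contraction, and assume (C1). For almost every $\delta\in(0,1)$ for which*
$$u=\delta Su+(1-\delta)P_C(T_1u-\lambda T_2u)$$
*has a solution, the iteration*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\big[\delta_nSx_n+(1-\delta_n)P_C(T_1x_n-\lambda T_2x_n)\big]$$
*converges strongly to the solution selected by (1.3) whenever $|\delta_n-\delta|=O(\alpha_n^{3/4})$. Under (C2), the bound $O(\alpha_n^{1/2})$ suffices for monotone weights, and neither bound can be enlarged by a factor tending to infinity within this class of mappings.*

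**Proof.** Apply Theorem 2.1 to $S_0=P_C(T_1-\lambda T_2)$ and $S_1=S$.

For sharpness, write a translation $x\mapsto x+v$ of $C=H$ as $T_1-T_2$, where $T_1x=2x+v$ and $T_2x=x$. These mappings have constants $(\eta_1,\rho_1,\mu_1)=(1,6,2)$ and $(\eta_2,\rho_2,\mu_2)=(1,2,1)$. They satisfy (1.2) with equality for $\lambda=1$, so Theorem 2.4 applies. ∎

If (1.2) is strict, then $R_\delta$ is a contraction and $\delta_n\to\delta$ alone suffices. The example in Theorem 2.4(ii) is infinite-dimensional, and we do not know whether the exponent $3/4$ is optimal in a fixed finite dimension.
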